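\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ls}{\lesssim}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Optimal rates of convergence for polynomial and smooth statistics under rank and curvature conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be the normalised sum of $n$ i.i.d.\ centred random vectors in $\R^d$ with non-singular covariance matrix. We approximate the distribution function of $g(W)$ without Cram\'er's condition. Suppose that $g$ is a polynomial of degree $k\geq2$, that the complex singular locus of its leading form has codimension greater than $k(k-1)2^k$, and that the summands have $k+2$ moments. We show that the Edgeworth expansion then holds in the Kolmogorov distance with the optimal error $O(n^{-k/2})$, and with error $o(n^{-k/2})$ under a non-lattice condition. This extends to every degree the theorems of Berry and Esseen for linear forms and of Bentkus and G\"otze for quadratic forms. For smooth $g$ and four moments, we obtain the error $O(n^{-1})$ at any regular level whose level set is compact and has at least six non-zero principal curvatures at each point. When $g$ is even, both results give the rate $O(n^{-1})$ for the Gaussian approximation itself. We give applications to block designs and to lattice points. In particular, we prove the conjectured lattice remainder $O(R^{d-2})$ for smooth convex bodies of positive curvature in dimensions $d\geq7$.
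\end{abstract}

\section{Introduction}

In this paper, we study statistics of the form $g(W)$, where $W$ is a normalised sum of independent random vectors. Gaunt and Reinert \cite{gr} showed by Stein's method that, under growth and moment conditions, $\E h(g(W))$ converges at rate $n^{-1}$ if $g$ is smooth and even and the test function $h$ is smooth. The size of a statistical test is the expectation of an indicator, however, and for indicators evenness is not enough. If $g(w)=w_1^2$ and the summands are integer valued, the distribution function of $g(W)$ has jumps of order $n^{-1/2}$. We ask which functions $g$ suppress these effects of discreteness, whatever the law of the summands, and to what order. We give two answers. The first is algebraic: for a polynomial of large rank, the order is determined by the degree. The second is geometric: for a general smooth function, six non-zero curvatures of a compact level set suffice for the order $n^{-1}$.

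\subsection{Functions of normalised sums}

Throughout, $X,X',X_1,X_2,\ldots$ are i.i.d.\ random vectors in $\R^d$ with mean zero and non-singular covariance matrix $\Sigma$. We put $S=X_1+\cdots+X_n$ and $W=S/\sqrt n$, and let $Z\sim\mathrm{MVN}(0,\Sigma)$ have density $\varphi_\Sigma$. With $\kappa_j(\xi)$ the $j$-th cumulant of $\xi\cdot X$, define polynomials $P_j$ by the formal identity
\[\exp\bigg(\sum_{j\geq1}\frac{\kappa_{j+2}(\xi)}{(j+2)!}u^j\bigg)=\sum_{j\geq0}P_j(\xi)u^j.\]
If $\E|X|^{q+2}<\infty$, the Edgeworth approximation to $\P(g(W)\leq z)$ with $q$ correction terms is
\[\Psi_{n,q}(z)=\int_{\{g\leq z\}}\varphi_{n,q}(w)\,dw,\qquad \varphi_{n,q}=\sum_{j=0}^qn^{-j/2}P_j(-\nabla)\varphi_\Sigma.\]
The polynomial $P_j$ has the parity of $j$. Hence, for even $g$, we have $\Psi_{n,q}(z)=\P(g(Z)\leq z)+O(n^{-1})$ uniformly in $z$.

\subsubsection{Polynomial statistics}

Let $g$ be a real polynomial of degree $k\geq2$ with leading form $g_k$. Following Birch \cite{birch}, we measure its non-degeneracy by the \emph{rank}
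\[\rho(g)=d-\dim\{x\in\C^d:\nabla g_k(x)=0\},\]
which equals $d$ when $g_k$ is non-singular. In Theorem \ref{thmpoly} we prove that, if $\rho(g)>k(k-1)2^k$ and $\E|X|^{k+2}<\infty$, then
\begin{equation}\label{intro1}\sup_z|\P(g(W)\leq z)-\Psi_{n,k-1}(z)|=O(n^{-k/2}).\end{equation}
The exponent cannot be improved. Under an explicit non-lattice condition on $g_k$ and $X$, one more term may be taken and the error becomes $o(n^{-k/2})$.

\subsubsection{Smooth statistics}

Now let $g$ be of class $C^\infty$. Suppose that $\{g=z\}$ is compact, that $\nabla g\neq0$ on it, and that it has at least six non-zero principal curvatures at each point. Their signs are arbitrary and the other curvatures may vanish. In Theorem \ref{thmsmooth} we prove that, if $\E|X|^4<\infty$, then
\begin{equation}\label{intro2}\P(g(W)\leq z)=\Psi_{n,1}(z)+O(n^{-1}).\end{equation}

\subsubsection{Rates of convergence in the existing literature}

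For linear $g$, the analogues of (\ref{intro1}) and its refinement are the Berry--Esseen theorem and Esseen's expansion for non-lattice laws \cite{esseen}. For centred balls, \cite{esseen} gave the rate $n^{-d/(d+1)}$. The optimal rate $n^{-1}$ for non-degenerate quadratic forms was obtained by Bentkus and G\"otze \cite{bg97} for $d\geq9$, and by G\"otze and Zaitsev \cite{gz} for $d\geq5$. When $k=2$, our rank condition is the dimension condition of \cite{bg97}. Expansions without Cram\'er's condition for functionals of higher order were developed in \cite{gotze89,bgz}, under non-degeneracy conditions designed for infinite-dimensional spaces. These give errors of the form $O(n^{-k/2+\ep})$, for example for $L^k$ versions of the Cram\'er--von Mises statistic. To our knowledge, the exact order (\ref{intro1}) has not been established for general non-singular forms of any degree $k\geq3$. For smooth convex bodies of positive curvature, Matthes \cite{matthes} proved (\ref{intro2}) with the error $O(n^{-d/(d+1)})$.

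These questions are tied to the problem of counting lattice points in a dilated body $RD$. For smooth convex bodies of positive curvature, the remainder is conjectured to be $O(R^{d-2})$ when $d\geq5$; see \cite{guo}. This is known for ellipsoids \cite{gotze04}. For general bodies, Hlawka's exponent $d-2+2/(d+1)$ \cite{hlawka} was lowered by several authors, including M\"uller \cite{muller}, and Guo \cite{guo} obtained
\[d-2+\frac{d^2+3d+8}{d^3+d^2+5d+4}.\]
Theorem \ref{thmlattice} proves the conjecture for $d\geq7$. It also gives the remainder $O(R^{d-k})$ for positive definite real forms of degree $k$ that satisfy our rank condition, and $o(R^{d-k})$ for irrational ones. The closest earlier results of this kind are \cite{bg99}, for quadratic forms, and \cite{bg01}, for polynomials whose leading form has a diagonal or other special structure.

\subsection{Elements of the method}

After smoothing, the difficulty in both theorems lies in the high frequencies. We treat these by conditioning $S$ to be a sum of random signs and comparing it with Gaussian measures on lattices. This discretisation comes from \cite{bg97,gz}, and the use of Weyl differencing in this setting goes back to G\"otze \cite{gotze79}.

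For polynomials, we show that two frequencies at which the resulting multilinear sum is large must be very close or far apart. This is the multiplicative inequality of \cite{bg97} when $k=2$. Rydin Myerson \cite{myerson} gave a version for exponential sums of any degree, subject to an auxiliary counting hypothesis. We need a version that loses no power of $n$, and obtain it by adapting Lovett's proof \cite{lovett} that analytic rank is subadditive. The counting bound comes from an analytic form of Birch's restriction to the diagonal \cite{birch}.

For smooth $g$, we cut the level set into short pieces on which it is nearly a quadric, as is familiar from planar lattice point problems \cite{im}. Each piece and frequency determine a lattice in $\R^{2d}$. We average over these lattices using the method of Eskin, Margulis and Mozes \cite{emm}, in the spirit of \cite{bghm}. For pieces of size $H$, averaging over the frequency saves a factor $H^{-2}$, as it does for ellipsoids, and this is not enough. The additional observation is that the turning of the tangent plane saves a further factor $H^{-1}$. At the highest frequencies the quadratic approximation is valid for $H^3\asymp\sqrt n$, so the total saving is exactly what is required.

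\subsection{Outline of the paper}

Section 2.1 contains the lemmas common to both theorems. We treat polynomials in Section 2.2 (Theorem \ref{thmpoly}) and smooth functions in Section 2.3 (Theorem \ref{thmsmooth}); these two sections can be read independently. In Section 3, we apply the results to statistics for complete block designs and to lattice points (Theorem \ref{thmlattice}). We end with a conjecture on the number of curvatures needed.

\section{General bounds for the distribution function of $g(W)$}

\subsection{Preliminary lemmas}

We write $e(u)=\mathrm{e}^{2\pi\mathrm{i}u}$ and $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. The parameter $R$ is large, and $R=\sqrt n$ whenever $S$ or $W$ is involved. A quantity is \emph{negligible} if it is $O(R^{-J})$ for every $J$. The positive constants $c,C$, and those implied by $\ls$ and $\asymp$, may depend on $d$, $g$, the law of $X$, fixed exponents and orders of derivatives, and in Section 2.3 on the level $z$. They never depend on $R$, on a frequency or on a translation.

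Call a $d\times d$ matrix $V$, and the lattice $V\Z^d$, \emph{regular} if $\|V\|,\|V^{-1}\|\ls1$. For a regular lattice $\La$ with dual $\La^*$, and for $B\gtrsim1$, Poisson summation gives
\begin{equation}\label{theta}\vt_{\La,B}(\xi):=\sum_{m\in\La}\mathrm{e}^{-\pi B^2|\xi-m|^2}=\frac{B^{-d}}{\operatorname{covol}\La}\sum_{h\in\La^*}\mathrm{e}^{-\pi|h|^2/B^2}e(\xi\cdot h).\end{equation}
This function decreases with $B$, is $O(\exp(-cB^2\operatorname{dist}(\xi,\La)^2))$, and has integral $O(B^{-d})$ over any unit cube. Up to a constant factor $\asymp1$, it is the characteristic function of the \emph{discrete Gaussian} $U(\La,B)$, which takes the value $h\in\La^*$ with probability proportional to $\mathrm{e}^{-\pi|h|^2/B^2}$. If these weights are centred at any other point of $\R^d$, Poisson summation shows that the characteristic function is still $O(\vt_{\La,B})$.

A \emph{walk of length $N$} is a sum $Y=\sum_{l=1}^NV_l\boldsymbol\omega_l$, where the $V_l$ are regular matrices and the $\boldsymbol\omega_l$ are independent and uniform on $\{-1,1\}^d$.

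\begin{lemma}\label{walk}For a walk $Y$ of length $N$, there are regular lattices $\La_l$ such that
\begin{equation}\label{walkcf}|\E e(\xi\cdot Y)|\leq\prod_{l=1}^N\vt_{\La_l,c\sqrt N}(\xi)^{1/N}\leq\frac1N\sum_{l=1}^N\vt_{\La_l,c\sqrt N}(\xi).\end{equation}
Moreover,
\begin{equation}\label{conc}\P(|Y-b|\leq H)\ls(H/\sqrt N)^d\qquad(b\in\R^d,\ H\geq1).\end{equation}
The sum $S$ has the law of $S_0+\sum_{i=1}^n\omega_iv_i$, where the $2v_i$ are independent copies of $X-X'$ and the $\omega_i$ are independent uniform signs, independent of $(S_0,v_1,\ldots,v_n)$. Outside an event of probability $O(\mathrm{e}^{-cn})$ determined by the $v_i$, some of the terms $\omega_iv_i$ form a walk of length $\lfloor cn\rfloor$.
\end{lemma}

\begin{proof}Put $\La_l=\frac12V_l^{-T}\Z^d$. The characteristic function of $V_l\boldsymbol\omega_l$ is a product of cosines, of modulus at most $\exp(-c\operatorname{dist}(\xi,\La_l)^2)$. This gives (\ref{walkcf}). Then (\ref{conc}) follows from
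\[\E\mathrm{e}^{-\pi|Y-b|^2/H^2}\leq H^d\int\mathrm{e}^{-\pi H^2|\xi|^2}|\E e(\xi\cdot Y)|\,d\xi.\]
For the last part, take independent copies $X_i'$ and put $S_0=\sum(X_i+X_i')/2$ and $v_i=(X_i-X_i')/2$. The support of $X-X'$ spans $\R^d$, so a block of $d$ of the $v_i$ forms a regular matrix with positive probability. Now apply Hoeffding's inequality to $\lfloor n/d\rfloor$ disjoint blocks.
\end{proof}

The next lemma disposes of the low frequencies.

\begin{lemma}\label{low}Let $\E|X|^{k+2}<\infty$. Uniformly over functions $f$ with $\|\partial^\beta f\|_\infty\ls R^{-|\beta|/4}$ for every multi-index $\beta$,
\[\E f(S)=\int f(Rw)\varphi_{n,k}(w)\,dw+o(R^{-k}).\]
\end{lemma}

\begin{proof}Let $\mathcal Pf=\E f(\cdot+X)$ and $\mathcal Gf=\E f(\cdot+Z)$. We first claim that
\begin{equation}\label{deriv}\|\partial^\beta\mathcal P^i\mathcal G^jf\|_\infty\ls R^{-|\beta|}\qquad\text{if }\max(i,j)\geq n/3.\end{equation}
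This is clear if $j\geq n/3$. Otherwise, by Lemma \ref{walk}, it suffices to bound $\E\partial^\beta f(\cdot+Y)$ for a walk $Y$ of length $\asymp R^2$. Let $\hat\zeta$ be smooth, equal to $1$ near $0$ and supported in a small ball. The moments of $\zeta$ of positive order vanish, so $\partial^\beta(f-f*\zeta)$ is negligible by Taylor's formula. On the support of $\hat\zeta$, differentiating the product of cosines gives
\[|\partial^\beta\E e(\xi\cdot Y)|\ls R^{|\beta|}\mathrm{e}^{-cR^2|\xi|^2}.\]
Thus, if $\zeta_Y$ is the convolution of $\zeta$ with the law of $Y$, the functions $R^d\zeta_Y(R\,\cdot)$ are bounded in the Schwartz space. Hence $\|\partial^\beta\zeta_Y\|_1\ls R^{-|\beta|}$, which proves (\ref{deriv}).

We now use Bergstr\"om's expansion \cite{bergstrom}. Repeated telescoping shows that
\[\mathcal P^n-\sum_{j=0}^k\binom nj(\mathcal P-\mathcal G)^j\mathcal G^{n-j}\]
is a sum of $\binom n{k+1}$ operators of the form $(\mathcal P-\mathcal G)^{k+1}\mathcal P^i\mathcal G^{n-k-1-i}$. Since $\|(\mathcal P-\mathcal G)u\|_\infty\ls\|\nabla^3u\|_\infty$, these contribute $O(R^{-k-1})$ when applied to $f$.

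Let $p(\xi)$ be the Taylor polynomial of degree $k+2$ of $\exp(\sum_{j=3}^{k+2}\kappa_j(\xi)/j!)-1$. The operator $\mathcal P-\mathcal G-p(\nabla)\mathcal G$ annihilates polynomials of degree at most $k+2$. Also, $\E[|X|^{k+2}\min(1,|X|/R)]\to0$. By Taylor's formula, the operator therefore maps any $u$ with $\|\partial^\beta u\|_\infty\ls R^{-|\beta|}$ to a function that is uniformly $o(R^{-k-2})$. So we may replace the factors $\mathcal P-\mathcal G$ in the $j$-th term by $p(\nabla)\mathcal G$, one at a time, at a cost of $n^jR^{-3(j-1)}o(R^{-k-2})=o(R^{-k})$. This leaves
\[\int f(Rw)\sum_{j=0}^k\binom njp(-\nabla/R)^j\varphi_\Sigma(w)\,dw.\]
Finally, $\sum_{j\leq k}\binom njp(\xi/R)^j$ is a polynomial in $1/R$. Up to and including the order $R^{-k}$, it agrees with the formal series $\exp(R^2\log(1+p(\xi/R)))$, and hence with $\sum_jR^{-j}P_j(\xi)$.
\end{proof}

\begin{lemma}\label{smoothing}There are bounded functions $h^-\leq\mathbf 1_{[0,\infty)}\leq h^+$, with $h^\pm-\mathbf 1_{[0,\infty)}$ integrable, that have the following property. If $K_1/K_0\geq2$ is a power of $2$, then
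\begin{equation}\label{dyadic}h^\pm(K_1u)=h_0(u)+\sum_{K=2K_0,4K_0,\ldots,K_1}\psi_K(Ku).\end{equation}
Here $\|h_0^{(j)}\|_\infty\ls K_0^j$ for all $j\geq0$, and the functions $\hat\psi_K$ are supported in $\frac12\leq|\tau|\leq2$ and have uniformly bounded derivatives of each order.
\end{lemma}

\begin{proof}Let $h$ be the primitive, vanishing at $-\infty$, of a real Schwartz function with integral $1$ and spectrum in $[-1,1]$. Let $\phi\geq\mathbf 1_{[0,1]}$ be a Schwartz function with spectrum in $[-1,1]$. The numbers $a_j=\sup_{[j,j+1]}|h-\mathbf 1_{[0,\infty)}|$ decay rapidly, and we take $h^\pm=h\pm\sum_{j\in\Z}a_j\phi(\cdot-j)$. Let $\zeta$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $h_0$ by applying the Fourier multiplier $\zeta(\cdot/K_0)$ to $h^\pm(K_1\,\cdot)$. Then (\ref{dyadic}) holds with
\[\hat\psi_K(\tau)=\frac{\zeta(\tau)-\zeta(2\tau)}{2\pi\mathrm{i}\tau}\,\widehat{(h^\pm)'}(\tau K/K_1).\qedhere\]
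\end{proof}

\subsection{Approximation theorems for polynomial $g$}

In this subsection, $g$ has degree $k\geq2$ and $\rho(g)>k(k-1)2^k$. We fix a number $a$ with
\begin{equation}\label{defa}k2^k<a<\rho(g)/(k-1).\end{equation}
Define the multilinear form $M$ and the multilinear map $\mu$ by
\[M(x_1,\ldots,x_k)=(x_1\cdot\nabla)\cdots(x_k\cdot\nabla)g_k=\mu(x_1,\ldots,x_{k-1})\cdot x_k.\]
The rank is used only in the following lemma.

\begin{lemma}\label{volume}If $0<a'<\rho(g)/(k-1)$, then the part of any fixed ball in $(\R^d)^{k-1}$ on which $|\mu|\leq\eta$ has volume $O(\eta^{a'})$.
\end{lemma}

\begin{proof}We use two known facts about a polynomial map $f:\C^N\to\C^d$.
\begin{enumerate}
\item If $|f|^{-2b}$ is integrable near $0$ on a linear subspace, then $|f|^{-2b'}$ is integrable near $0$ in $\C^N$ for $0<b'<b$ (\cite{dk}, Proposition 2.2).
\item If $f$ has real coefficients and $|f|^{-2b}$ is locally integrable on $\C^N$, then $|f|^{-b}$ is locally integrable on $\R^N$. This is the inequality between the real and complex log canonical thresholds, which follows from a log resolution defined over $\R$; see \cite{saito}.
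\end{enumerate}
Choose a subspace $E\subset\C^d$ of dimension $\rho(g)$ that meets the cone $\{\nabla g_k=0\}$ only at $0$. For $x\in E$,
\[|\mu(x,\ldots,x)|=(k-1)!\,|\nabla g_k(x)|\asymp|x|^{k-1}.\]
So $|\mu|^{-2b}$ is integrable near $0$ on the diagonal copy of $E$ whenever $b<\rho(g)/(k-1)$. By the two facts and homogeneity, $|\mu|^{-a'}$ is locally integrable on $(\R^d)^{k-1}$. Markov's inequality completes the proof.
\end{proof}

For independent discrete Gaussians $U_1,\ldots,U_k$, we call $\E e(\theta M(U_1,\ldots,U_k))$ their \emph{bias} at $\theta$. It lies in $[0,1]$, as one sees by first integrating over $U_k$.

\begin{lemma}\label{replace}Let $Y_1,\ldots,Y_k$ be independent random vectors with
\[|\E e(\xi\cdot Y_i)|\ls\prod_{l=1}^{N_i}\vt_{\La_{il},B_i}(\xi)^{1/N_i}.\]
Let $f(x_1,\ldots,x_k)$ be real and affine in each variable, with $k$-linear part $\theta M$. Then $|\E e(f(Y_1,\ldots,Y_k))|$ is at most a constant times the geometric mean, over all $(l_1,\ldots,l_k)$, of the bias at $\theta$ of $U(\La_{1l_1},B_1),\ldots,U(\La_{kl_k},B_k)$.
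\end{lemma}

\begin{proof}Write $f=x_1\cdot f_1(x_2,\ldots,x_k)+f_0(x_2,\ldots,x_k)$. Integrating over $Y_1$ and using H\"older's inequality gives
\[|\E e(f)|\ls\prod_l\big(\E\vt_{\La_{1l},B_1}(f_1)\big)^{1/N_1}\ls\prod_l\big|\E e\big(U(\La_{1l},B_1)\cdot f_1(Y_2,\ldots,Y_k)\big)\big|^{1/N_1}.\]
We have replaced $Y_1$ by a discrete Gaussian and deleted the terms of $f$ that do not involve $x_1$. Repeat this in each factor with $Y_2,\ldots,Y_k$. Only the $k$-linear part survives.
\end{proof}

\begin{lemma}\label{repulsion}Let $\nu(\theta)$ be the bias of $U(\La_1,B),\ldots,U(\La_k,B)$, where $B\asymp R$, and put
\[\eta(\theta)=(|\theta|R^k)^{-1}+|\theta|^{1/(k-1)}.\]
Then $\nu(\theta)\ls\eta(\theta)^a$ and $\nu(\theta)\nu(\theta')\ls\eta(\theta-\theta')^a$.
\end{lemma}

\begin{proof}For the first bound we may suppose that $\eta=\eta(\theta)$ is small. Put $B_0=\min(R,|\theta|^{-1/(k-1)})$. One of the two terms of $\eta$ is at least $1/R$, and so
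\[\eta\geq1/B_0,\qquad\eta\geq1/(|\theta|RB_0^{k-1}).\]
Fix a small $\ep>0$, and let $U_i=U(\La_i,\eta^{2\ep}B_0)$ for $i<k$. As $\vt_{\La,B}$ decreases with $B$, Lemma \ref{replace} gives
\[\nu(\theta)\ls\E\vt_{\La_k,B}\big(\theta\mu(U_1,\ldots,U_{k-1})\big).\]
Put $u_i=U_i/(\eta^\ep B_0)$. Except with probability $O(\eta^a)$, all $|u_i|\leq1$. In that case $|\theta\mu(U)|\ls\eta^\ep$, so the point of $\La_k$ nearest to $\theta\mu(U)$ is $0$. The value of $\vt_{\La_k,B}$ is then $O(\eta^a)$ unless $|\theta\mu(U)|\leq\eta^{-\ep}/R$, and this inequality implies $|\mu(u)|\leq\eta^{1-k\ep}$.

The vector $u=(u_1,\ldots,u_{k-1})$ lies in a lattice whose cells have diameter $O(\eta^{1-\ep})$. The probability of each point is at most $C\eta^{-\ep d(k-1)}$ times the volume of a cell. By Lemma \ref{volume}, with some $a'>a$,
\[\P\big(\max_i|u_i|\leq1,\ |\mu(u)|\leq\eta^{1-k\ep}\big)\ls\eta^{a'(1-k\ep)-\ep d(k-1)}.\]
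This is $O(\eta^a)$ if $\ep$ is small enough, which proves the first bound.

For the second, let $U_i,U_i'$ be independent copies of $U(\La_i,B)$, so that
\[\nu(\theta)\nu(\theta')=\E e\big(\theta M(U_1,\ldots,U_k)-\theta'M(U_1',\ldots,U_k')\big).\]
Condition on the differences $U_i-U_i'$. The $U_i$ remain independent, and have Gaussian weights of width $B/\sqrt2$ centred at $(U_i-U_i')/2$. The phase is affine in each $U_i$, with $k$-linear part $(\theta-\theta')M$. Now apply Lemma \ref{replace}, and then the first bound with $B/\sqrt2$ in place of $B$.
\end{proof}

Let $G$ be any real polynomial with leading form $g_k$. Let $Y_1,\ldots,Y_k$ be independent random vectors, and let $\tilde Y_i$ be the difference of $Y_i$ and an independent copy. Apply the Cauchy--Schwarz inequality $k-1$ times, duplicating $Y_1,\ldots,Y_{k-1}$ in turn. The resulting $(k-1)$-fold difference of $G$ is affine in $Y_k$, and we obtain Weyl's inequality
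\begin{equation}\label{weyl}\big|\E e\big(\theta G(Y_1+\cdots+Y_k)\big)\big|^{2^{k-1}}\leq\E\big|\E_{Y_k}e\big(\theta M(\tilde Y_1,\ldots,\tilde Y_{k-1},Y_k)\big)\big|.\end{equation}

\begin{lemma}\label{polyhigh}For a walk $Y$ of length $\asymp R^2$, let $\Phi(\theta)=\sup_G|\E e(\theta G(Y))|$, the supremum being over real polynomials with leading form $g_k$. There is $\kappa\in(0,1)$, depending only on $a$ and $k$, such that
\begin{align}
\Phi(\theta)&\ls(|\theta|R^k)^{-2k-\kappa}&&(|\theta|\leq R^{1-k}),\label{ph1}\\
\int_\Theta^{2\Theta}\Phi(\theta)^{1-\kappa}\frac{d\theta}\theta&\ls R^{-k}\min(1,\Theta)^\kappa&&(\Theta\geq R^{1-k}).\label{ph2}
\end{align}
\end{lemma}

\begin{proof}Split $Y$ into $k$ walks of length $\asymp R^2$ and use (\ref{weyl}). Apply (\ref{walkcf}) and H\"older's inequality to replace $Y_k$ by discrete Gaussians, and then apply Lemma \ref{replace}. This bounds $\Phi^{2^{k-1}}$ by a constant times a geometric mean of biases $\nu$ of the kind in Lemma \ref{repulsion}. For $|\theta|\leq R^{1-k}$ we have $\eta(\theta)\leq2(|\theta|R^k)^{-1}$. Since $2^{1-k}a>2k$ by (\ref{defa}), we obtain (\ref{ph1}).

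Put $p=(1-\kappa)2^{1-k}$. By the inequality of the means, it suffices to prove (\ref{ph2}) with a single $\nu^p$ in place of $\Phi^{1-\kappa}$. On $[\Theta,2\Theta]$ we have $\nu\leq\lambda_0:=C\min(1,\Theta)^{a/(k-1)}$. Let $0<\lambda\leq\lambda_0$. If $\nu(\theta),\nu(\theta')>\lambda$, then $\eta(\theta-\theta')\gtrsim\lambda^{2/a}$. Hence, within any interval of length $c\lambda^{2(k-1)/a}$, the set $\{\nu>\lambda\}$ has diameter $O(R^{-k}\lambda^{-2/a})$. We can cover $[\Theta,2\Theta]$ by $O(\Theta\lambda^{-2(k-1)/a})$ such intervals. Therefore
\[\frac1\Theta\int_\Theta^{2\Theta}\nu^p\,d\theta\ls R^{-k}\int_0^{\lambda_0}\lambda^{p-1-2k/a}\,d\lambda\ls R^{-k}\min(1,\Theta)^{(pa-2k)/(k-1)}.\]
For small $\kappa$ the last exponent is at least $\kappa$, again by (\ref{defa}).
\end{proof}

We say that $M$ is \emph{non-lattice on} a set $\mathcal V\subset\R^d$ if the numbers $M(u_1,\ldots,u_k)$, with $u_i\in\mathcal V$, do not all lie in one discrete subgroup of $\R$.

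\begin{lemma}\label{nonlattice}Let $M$ be non-lattice on $\mathcal V$, let $I\subset(0,\infty)$ be compact and let $\delta>0$. There are finitely many open balls with centres in $\mathcal V$, and an integer $N_0$, with the following property. If $Y=\sum_i\omega_iv_i$ is a finite sum with independent uniform signs, and each ball contains $2v_i$ for at least $N_0$ indices $i$, then $|\E e(\theta G(Y))|\leq\delta$ for all $\theta\in I$ and all real $G$ with leading form $g_k$.
\end{lemma}

\begin{proof}Fix $\theta\in I$. We can choose $u_1,\ldots,u_k\in\mathcal V$ such that $x=\theta M(u_1,\ldots,u_k)$ is irrational or has an arbitrarily large denominator $q$. Let $Y_i$ be $u_i/2$ times a sum of $N$ signs. The right-hand side of (\ref{weyl}) is then
\begin{equation}\label{cosine}\E|\cos(\pi xn_1\cdots n_{k-1})|^N,\end{equation}
where the $n_i$ are independent and integer valued, with $\E e(yn_i)=\cos(\pi y)^{2N}$.

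Let $N\to\infty$. If $x$ is irrational, then $xn_1\cdots n_j$ is asymptotically uniform modulo $1$ for each $j\geq1$. This follows by induction from Weyl's criterion, since $\E e(lxn_1\cdots n_j)=\E\cos(\pi lxn_1\cdots n_{j-1})^{2N}$. So (\ref{cosine}) tends to $0$. If $x$ has denominator $q$, then (\ref{cosine}) tends to the probability that $q$ divides a product of $k-1$ independent uniform residues. One of these residues must then share with $q$ a divisor of size at least $q^{1/(k-1)}$. The probability is thus at most $(k-1)q^{-1/(k-1)}$ times the number of divisors of $q$, which tends to $0$ as $q\to\infty$.

We can therefore fix the $u_i$ and $N$ so that (\ref{cosine}) is less than $\delta^{2^{k-1}}$. The right-hand side of (\ref{weyl}) is continuous in $\theta$ and in the $kN$ step vectors, so the bound persists under small changes in all of them. Any further signs can be conditioned on, as this only translates $G$. The compactness of $I$ completes the proof.
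\end{proof}

\begin{theorem}\label{thmpoly}Let $g$ be a real polynomial of degree $k\geq2$ with $\rho(g)>k(k-1)2^k$, and suppose that $\E|X|^{k+2}<\infty$. Then, with $C$ depending only on $g$ and the law of $X$,
\begin{equation}\label{bigO}\sup_{z\in\R}|\P(g(W)\leq z)-\Psi_{n,k-1}(z)|\leq Cn^{-k/2}.\end{equation}
In particular, if $g$ is even, the Kolmogorov distance between $g(W)$ and $g(Z)$ is $O(n^{-1})$. If $M$ is non-lattice on the support of $X-X'$, then
\begin{equation}\label{littleo}\sup_{z\in\R}|\P(g(W)\leq z)-\Psi_{n,k}(z)|=o(n^{-k/2}).\end{equation}
\end{theorem}

\begin{proof}Take a walk of length $\lfloor R^2/2\rfloor$ with all $V_l=\Sigma^{1/2}$, put $\theta=t/R^k$ in (\ref{ph1}) and let $R\to\infty$. This shows that $|\E e(tG(Z/\sqrt2))|\ls|t|^{-2k-\kappa}$, uniformly over $G$ with leading form $g_k$. Now $\varphi_{n,k}$ is the convolution of $\varphi_{\Sigma/2}$ with a function of bounded $L^1$ norm. Hence
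\begin{equation}\label{gauss}\bigg|\int e(tg(w))\varphi_{n,k}(w)\,dw\bigg|\ls(1+|t|)^{-2k-\kappa}.\end{equation}
In particular, $\Psi_{n,k}$ has a uniformly bounded derivative.

Fix $0<\ep\leq1$ and take $K_1=R^k/\ep$ and $K_0\asymp R^{1/2}$ in Lemma \ref{smoothing}. The indicator of $\{g\leq z\}$ lies between the functions $h^\pm(K_1(z-g))$. Their integrals against $\varphi_{n,k}$ are $\Psi_{n,k}(z)+O(\ep R^{-k})$. We decompose them by (\ref{dyadic}).

Let $0\leq\chi\leq1$ be smooth, compactly supported and equal to $1$ near $0$, and put $\chi_R(x)=\chi(x/R^{1+1/(4k)})$. Lemma \ref{low} applies, uniformly in $z$, to $\chi_R(x)h_0(z-g(x/R))$. It also applies to $1-\chi_R$, and gives $\E(1-\chi_R(S))=o(R^{-k})$. Thus
\[\E h_0(z-g(W))=\int h_0(z-g)\varphi_{n,k}\,dw+o(R^{-k}).\]
By Fourier inversion and (\ref{gauss}), the terms $\psi_K$ contribute $O(K_0^{-2k-\kappa})=o(R^{-k})$ to the integral against $\varphi_{n,k}$. Their contribution to the expectation is at most a constant times
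\[\int_{K_0/R^k}^{2/\ep}|\E e(\theta G(S))|\frac{d\theta}\theta,\qquad G(x)=R^kg(x/R).\]
By Lemmas \ref{walk} and \ref{polyhigh}, the part with $\theta\leq\ep$ is $o(R^{-k})+O(\ep^\kappa R^{-k})$. We conclude that
\begin{equation}\label{almost}\sup_z|\P(g(W)\leq z)-\Psi_{n,k}(z)|\ls\ep^\kappa R^{-k}+o(R^{-k})+\int_\ep^{2/\ep}|\E e(\theta G(S))|\frac{d\theta}\theta,\end{equation}
with an implied constant independent of $\ep$. When $\ep=1$ the last integral is $O(R^{-k})$, by (\ref{ph2}). Since $\Psi_{n,k}-\Psi_{n,k-1}=O(R^{-k})$, this proves (\ref{bigO}).

In the non-lattice case, fix $\delta>0$ and apply Lemma \ref{nonlattice} with $I=[\ep,2/\ep]$. Outside an event of exponentially small probability, the vectors $v_i$ of Lemma \ref{walk} provide a walk of length $\asymp R^2$ and also satisfy the hypothesis of Lemma \ref{nonlattice}. Given $S_0$ and such $v_i$, the conditional expectation of $e(\theta G(S))$ has modulus at most $\min(\delta,\Phi(\theta))\leq\delta^\kappa\Phi(\theta)^{1-\kappa}$. By (\ref{ph2}), and since $\delta$ is arbitrary, the integral in (\ref{almost}) is $o(R^{-k})$ for each fixed $\ep$. Letting $\ep\to0$ gives (\ref{littleo}).
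\end{proof}

\begin{remark}\label{sharp}If $X$ takes values in $\Z^d$ and $g$ is a form with integer coefficients, then $g(W)\in n^{-k/2}\Z$. By tightness, $g(W)$ has an atom of mass at least $cn^{-k/2}$. No continuous approximation can then improve on (\ref{bigO}), and the non-lattice condition cannot be omitted from (\ref{littleo}). The rank condition, on the other hand, is not sharp: for quadratic forms, five variables suffice \cite{gz}.
\end{remark}

\subsection{Relaxing the condition that $g$ is a polynomial}

In this subsection $d\geq7$ and $s=d-1$, and we write $x=(x',x_d)\in\R^s\times\R$. We work with a patch $x_d=F(x')$ of the level set. Here $F$ is smooth on the ball $\mathcal B=\{|y|\leq2r_0\}$, and its Hessian $Q(y)$ satisfies
\begin{equation}\label{dominant}|Q_{ii}(y)|\geq c+\sum_{j\leq6,\,j\neq i}|Q_{ij}(y)|\qquad(1\leq i\leq6,\ y\in\mathcal B).\end{equation}
At a point with six non-zero principal curvatures, this holds for small $r_0$ if we take the principal directions as axes. We shall use the following consequence. If $0\neq v'\in\R^6\times\{0\}$ and $v_i$ is a coordinate of largest modulus, then
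\begin{equation}\label{monotone}|(Q(y)v')_i|\gtrsim|v'|,\quad\text{and }(Q(y)v')_i\text{ has constant sign on }\mathcal B.\end{equation}

We begin with two lemmas from the geometry of numbers. For $L>0$ and a symmetric $d\times d$ matrix $A$, define maps of $\R^d\times\R^d$ by
\[D_L(v,w)=(v/L,Lw),\qquad N_A(v,w)=(v,w+Av).\]
They are symplectic, and $D_LN_A=N_{L^2A}D_L$. For $t=(y,\tau)\in\mathcal B\times[-3,3]$, put
\[A(t)=\begin{pmatrix}\tau Q(y)&\nabla F(y)\\ \nabla F(y)^T&0\end{pmatrix}.\]
For a cube $I\subset\mathcal B\times[-3,3]$ with centre $t_I$ and side $\ell\leq1$, put $A_I(t)=(A(t)-A(t_I))/\ell$. This matrix is uniformly bounded for $t\in I$. Let $\mathcal J(\Gamma,E)$ be the factor by which a linear map $\Gamma$ multiplies volumes in a subspace $E$. Finally, set
\[\gamma=\frac d2-3,\qquad\gamma_q=\gamma-\frac{(q-d)^2}{4d^2}\quad(0\leq q\leq2d),\]
so that $\gamma_q\geq\gamma-\frac14>0$.

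\begin{lemma}\label{subspace}For every such cube $I$, every $L\geq1$ and every subspace $E\subset\R^{2d}$ of dimension $q$,
\[\avg_{t\in I}\mathcal J(D_LN_{A_I(t)},E)^{-1/2}\ls L^{\gamma_q}.\]
\end{lemma}

\begin{proof}A symplectic map has the same volume factor on $E$ and on its symplectic complement, so we may suppose that $q\leq d$. Write $t=t_I+\ell(\delta,\sigma)$, where $(\delta,\sigma)\in[-\frac12,\frac12]^s\times[-\frac12,\frac12]$. For $u=(v,w)$, let
\[\Gamma u=w+A_I(t)v=\big(w'+\sigma Q(y)v'+P(\delta)v'+v_dp(\delta),\ w_d+p(\delta)\cdot v'\big).\]
Here $P$ and $p$ are bounded and have bounded first derivatives, and the Jacobian matrix of $p$ is $Q(y)$.

Let $\Delta(E)$ be the determinant of the quadratic form $|u|^2+L^4|\Gamma u|^2$ in an orthonormal basis of $E$. It does not increase when $E$ is replaced by a subspace. Since $|u|\ls|v|+|\Gamma u|$, we have $|D_LN_{A_I}u|^2\gtrsim L^{-2}(|u|^2+L^4|\Gamma u|^2)$, and so
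\[\mathcal J(D_LN_{A_I},E)^{-1/2}\ls L^{q/2}\Delta(E)^{-1/4}.\]
If $q\leq d-7$, this is $O(L^{\gamma-1/2})$ and we are done. Otherwise, choose $E_0\subset E$ of dimension $q_0=q-(d-7)$ on which $v'\in\R^6\times\{0\}$. It suffices to show that
\begin{equation}\label{gain}\avg_{t\in I}\Delta(E_0)^{-1/4}\ls\begin{cases}L^{-3},&q_0=7,\\L^{-q_0/2}\log(2L),&1\leq q_0\leq6.\end{cases}\end{equation}
Below, $c_1$ is a small constant and $c_2$ is a much smaller one.

Suppose that $q_0=1$, and let $u$ be a unit vector in $E_0$. If $|v|\leq c_1$, then $|\Gamma u|\geq\frac12$. If $|v'|\geq c_2$, then $\Gamma u$ is affine in $\sigma$ with slope $\gtrsim1$, by (\ref{monotone}). In the remaining case, the first coordinate of $\Gamma u$ has $\delta_1$-derivative $v_dQ_{11}(y)+O(c_2)$, which has modulus $\gtrsim1$. In each case $\avg|\Gamma u|^{-1/2}\ls1$, so the average in (\ref{gain}) is $O(L^{-1})$.

Suppose that $q_0\geq2$, and choose $E_1\subset E_0$ of dimension $q_0-1$ on which $v_d=0$. If $|v'|+|w_d|\leq c_1|u|$ throughout $E_1$, then $|\Gamma u|\geq|u|/2$ there. In that case $\Delta(E_1)^{-1/4}\ls L^{1-q_0}$, which is enough. Otherwise, some unit vector in $E_1$ has $|v'|+|w_d|>c_1$. Consider the linear functional $\chi_\delta(u)=w_d+p(\delta)\cdot v'$ on $E_1$, which does not depend on $\sigma$. Evaluating it at that vector, and using (\ref{monotone}) if $|v'|\geq c_2$, we find that
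\begin{equation}\label{tilt}\int\|\chi_\delta\|^{-1/2}\,d\delta\ls1.\end{equation}
Fix $\delta$ with $\chi_\delta\neq0$. Let $E_2=\ker\chi_\delta$, which has dimension $j=q_0-2$, and put $\phi(\sigma)=\Delta(E_2)^{-1/4}\leq1$. Computing the Gram determinant as base times height gives $\Delta(E_1)\geq L^4\|\chi_\delta\|^2\Delta(E_2)$. Thus
\begin{equation}\label{factor}\Delta(E_0)^{-1/4}\leq L^{-1}\|\chi_\delta\|^{-1/2}\phi(\sigma).\end{equation}

Write $\Gamma_\sigma$ to show the dependence on $\sigma$. For $u\in E_2$ we have $|\Gamma_\sigma u-\Gamma_{\sigma'}u|\gtrsim|\sigma-\sigma'||v'|$ and $|u|\ls|v'|+|\Gamma_\sigma u|$. Hence $|\Gamma_\sigma u|^2+|\Gamma_{\sigma'}u|^2\gtrsim|\sigma-\sigma'|^2|u|^2$. For positive semi-definite matrices, $\det(\mathrm{Id}+B_1)\det(\mathrm{Id}+B_2)\geq\det(\mathrm{Id}+B_1+B_2)$. It follows that
\[\phi(\sigma)\phi(\sigma')\ls(L^2|\sigma-\sigma'|)^{-j/2}.\]
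For $j\geq1$, the set $\{\phi>\lambda\}$ therefore has measure $O(\min(1,L^{-2}\lambda^{-4/j}))$. Integrating over $0<\lambda<1$ gives $\int\phi\ls L^{-2}$ if $j=5$, and $\int\phi\ls L^{-j/2}\log(2L)$ if $j\leq4$. The latter bound is trivial for $j=0$. With (\ref{tilt}) and (\ref{factor}), this proves (\ref{gain}).
\end{proof}

For a lattice $\mathcal L\subset\R^{2d}$, let $|\Pi|$ be the covolume of a subgroup $\Pi$ in its span. Put $\alpha_q(\mathcal L)=\max\{|\Pi|^{-1}:\operatorname{rank}\Pi=q\}$, with $\alpha_0=1$, and $\alpha=\max_q\alpha_q$. We use two standard facts. By Minkowski's second theorem,
\begin{equation}\label{mink}\sum_{u\in\mathcal L}\mathrm{e}^{-c|u|^2}\ls\alpha(\mathcal L).\end{equation}
Also, $|\Pi\cap\Pi'|\,|\Pi+\Pi'|\leq|\Pi|\,|\Pi'|$ for primitive subgroups (see \cite{emm}, Lemma 5.6). So, for distinct primitive subgroups of the same rank $q$,
\begin{equation}\label{submod}(|\Pi|\,|\Pi'|)^{-1}\leq\max_{l\geq1}\alpha_{q-l}(\mathcal L)\alpha_{q+l}(\mathcal L).\end{equation}

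\begin{lemma}\label{average}Let $I_0\subset\mathcal B\times[-3,3]$ be a cube of side $\Theta\leq1$, let $\mathcal L\subset\R^{2d}$ be any lattice, and put $\mathcal L_T(t)=D_{T/\sqrt\Theta}N_{A(t)}\mathcal L$. Then, for $T\geq1$,
\[\avg_{t\in I_0}\alpha(\mathcal L_T(t))^{1/2}\ls T^\gamma\alpha(\mathcal L_1(t_{I_0}))^{1/2}.\]
\end{lemma}

\begin{proof}We may suppose that $T$ is a power of $2$. Divide $I_0$ into cubes of side $4^{-i}\Theta$, which we call the cubes of generation $i$. To such a cube $I$ attach the lattice $\mathcal L(I)=\mathcal L_{2^i}(t_I)$, and write $\alpha_q(I)=\alpha_q(\mathcal L(I))$. For $t\in I$ and $j\geq i$,
\begin{equation}\label{cocycle}\mathcal L_{2^j}(t)=D_{2^{j-i}}N_{A_I(t)}\mathcal L(I).\end{equation}
In particular, covolumes change by a bounded factor when we move within a cube, or from a cube to its parent. Let $a_q(j)$ be the mean of $\alpha_q(I)^{1/2}$ over generation $j$.

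Fix $0<q<2d$. For each $I$, choose a primitive subgroup $\Pi_I\subset\mathcal L$ of rank $q$ whose image in $\mathcal L(I)$ attains $\alpha_q(I)$. Call $I$ \emph{new} if $I=I_0$, or if $\Pi_I\neq\Pi_{I^+}$, where $I^+$ is the parent of $I$. In the second case, (\ref{submod}) applied in $\mathcal L(I^+)$ gives
\[\alpha_q(I)^2\ls\max_{l\geq1}\alpha_{q-l}(I^+)\alpha_{q+l}(I^+).\]
Every cube has the same subgroup as the smallest new cube containing it. Let $I$ be a new cube of generation $i$. By (\ref{cocycle}) and Lemma \ref{subspace}, the cubes of generation $j$ that inherit their subgroup from $I$ contribute
\[O\big(2^{\gamma_q(j-i)}\alpha_q(I)^{1/2}\operatorname{vol}(I)/\operatorname{vol}(I_0)\big)\]
to $a_q(j)$. Summing over new cubes and using the Cauchy--Schwarz inequality, we obtain
\[a_q(j)\ls2^{\gamma_qj}a_q(0)+\sum_{i<j}2^{\gamma_q(j-i)}\sum_{l\geq1}\big(a_{q-l}(i)a_{q+l}(i)\big)^{1/2}.\]
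Put $b(j)=\max_{0\leq q\leq2d}2^{-\gamma_qj}a_q(j)$. The sequences $a_0$ and $a_{2d}$ are constant, and $\frac12(\gamma_{q-l}+\gamma_{q+l})=\gamma_q-l^2/(4d^2)$. Hence
\[b(j)\leq Cb(0)+C\sum_{i<j}2^{-i/(4d^2)}b(i).\]
The coefficients are summable, so the discrete Gronwall inequality gives $b(j)\ls b(0)$. As $\gamma_q\leq\gamma$, the lemma follows.
\end{proof}

We next connect these lattices with walks.

\begin{lemma}\label{bilinear}Let $H,T\geq1$, and let $Y_1,Y_2$ be independent walks of length $\asymp H^2$. Let $Q$ be a symmetric $s\times s$ matrix, let $|p|\ls1$, and put $\ell(u)=u_d-p\cdot u'$. Then, for all bounded measurable $f_1,f_2$ and all $b,\theta\in\R$,
\begin{align*}&\big|\E f_1(Y_1)f_2(Y_2)\,\mathrm{e}^{-\pi T^2(\ell(Y_1+Y_2)+b)^2}e(-\theta Y_1'\cdot QY_2')\big|\\
&\qquad\ls\|f_1(Y_1)\|_2\|f_2(Y_2)\|_2\,(H^{d+1}T)^{-1/2}\avg_{\tilde\La,\La}\mathcal N(\tilde\La,\La)^{1/2}.\end{align*}
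Here $\tilde\La$ and $\La$ run over the lattices in (\ref{walkcf}) for $Y_1$ and $Y_2$ respectively, and
\[\mathcal N(\tilde\La,\La)=\sum_{h\in\tilde\La^*}\sum_{m\in\La}\exp\Big(-c\Big[\frac{|h'|^2}{H^2}+\frac{m_d^2}{T^2}+H^2|m'+\theta Qh'+m_dp|^2+T^2\ell(h)^2\Big]\Big).\]
\end{lemma}

\begin{proof}Let $\mathcal K(Y_1,Y_2)$ be the product of the two exponential factors, and put $\Xi(u,\tilde u)=\E\mathcal K(u,Y_2)\overline{\mathcal K(\tilde u,Y_2)}$. By the Cauchy--Schwarz inequality in $Y_2$ and Schur's test, the square of the left-hand side is at most
\[\|f_1(Y_1)\|_2^2\|f_2(Y_2)\|_2^2\sup_u\E|\Xi(u,Y_1)|.\]
Let $h=u-\tilde u$. We use the identity
\[\mathrm{e}^{-\pi(x^2+\tilde x^2)}=2^{-1/2}\mathrm{e}^{-\pi(x-\tilde x)^2/2}\int\mathrm{e}^{-\pi\eta^2/2}e\big(\eta(x+\tilde x)/2\big)\,d\eta\]
to obtain
\[|\Xi(u,\tilde u)|\leq\mathrm{e}^{-\pi T^2\ell(h)^2/2}\int\mathrm{e}^{-\pi\eta^2/2}|\E e(\xi_\eta\cdot Y_2)|\,d\eta,\qquad\xi_\eta=(-T\eta p-\theta Qh',\,T\eta).\]
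Now $|m-\xi_\eta|^2\gtrsim|m'+\theta Qh'+m_dp|^2+(m_d-T\eta)^2$. Apply the first inequality in (\ref{walkcf}) and H\"older's inequality, and integrate over $\eta$. This bounds $|\Xi|$ by $C(HT)^{-1}$ times the geometric mean over $\La$ of
\[\Omega_\La(h)=\mathrm{e}^{-cT^2\ell(h)^2}\sum_{m\in\La}\exp\big(-c[m_d^2/T^2+H^2|m'+\theta Qh'+m_dp|^2]\big).\]

The sum here is a periodised Gaussian evaluated at $(\theta Qh',0)$, and a periodised Gaussian has positive Fourier coefficients. Hence $\Omega_\La(h)=\int e(\xi\cdot h)\,d\varsigma(\xi)$ for a finite positive measure $\varsigma$. By (\ref{walkcf}) and H\"older's inequality, $\E\Omega_\La(u-Y_1)$ is at most the geometric mean over $\tilde\La$ of
\[\int\vt_{\tilde\La,cH}\,d\varsigma\ls H^{-d}\sum_{h\in\tilde\La^*}\mathrm{e}^{-c|h|^2/H^2}\Omega_\La(h)\leq H^{-d}\mathcal N(\tilde\La,\La),\]
where we used (\ref{theta}). A further application of H\"older's inequality bounds $\E|\Xi(u,Y_1)|$ by $C(H^{d+1}T)^{-1}$ times the geometric mean of $\mathcal N$ over both lattices. We take square roots and only then pass to the arithmetic mean.
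\end{proof}

\begin{lemma}\label{piece}Let $\chi$ be supported in $\{|x|\leq r_0\}$ and have derivatives of each order $O(1)$. Let $\psi$ be one of the functions $\psi_K$ of Lemma \ref{smoothing}, and put
\[f(x)=\chi(x/R)\,\psi\big(K(x_d-RF(x'/R))\big).\]
Then, for every walk $Y$ of length $\asymp R^2$ and every $b\in\R^d$,
\[|\E f(b+Y)|\ls\begin{cases}R^{-9/4},&R^{-1/2}\leq K\leq R^{1/2},\\KR^{-3},&R^{1/2}\leq K\leq cR.\end{cases}\]
\end{lemma}

\begin{proof}\emph{The range $K\leq R^{1/2}$.} Put $H=(R/K)^{1/2}$ and $\lambda=R^{1/24}/H$. Then $\lambda\geq R^{-3/4}$ and $\lambda=o(\min(1,K))$. Split $f$ by a smooth partition of unity in $x'$ at scale $H$. On the piece centred at $Ry$, substitute
\[x'=Ry+Hu',\qquad x_d=RF(y)+H\nabla F(y)\cdot u'+u_d/K.\]
As functions of $u$, the pieces are bounded in the Schwartz space, because $KH^2=R$. The Fourier transform of the piece is therefore
\[O\big(H^sK^{-1}(1+H|\xi'+\xi_d\nabla F(y)|+|\xi_d|/K)^{-J}\big)\]
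for every $J$. Since $KR\geq R^{1/2}$, integration in $x_d$ shows that it is also negligible unless $|\xi_d|\asymp K$. The vector $K\nabla F$ varies by $O(1/H)$ over a piece, and $\vt_{\La,cR}$ is negligible at distances greater than $\lambda$ from $\La$. By Fourier inversion and (\ref{walkcf}), it thus suffices to bound
\begin{equation}\label{packets}R^{-d}R^sK^{-1}\sum_{m\in\La,\ |m_d|\asymp K}\operatorname{vol}\{y\in\mathcal B:|m'+m_d\nabla F(y)|\leq C\lambda\}\end{equation}
for a regular lattice $\La$. A contributing vector satisfies $0<|m|\ls K$, so we may suppose that $K\gtrsim1$. Fix the coordinates of $y$ after the sixth, and divide the range of the first six into $O(K^6)$ sets of diameter $O(1/K)$. On each set only $O(K)$ vectors $m$ contribute. By (\ref{monotone}), each of them contributes a six-dimensional volume $O((\lambda/K)^6)$. So (\ref{packets}) is $O(\lambda^6/R)=O(R^{-9/4})$.

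\emph{The range $K\geq R^{1/2}$.} Put
\[\Theta=K/R,\qquad H=(R^2/K)^{1/3},\qquad T=\Theta H.\]
Then $1\leq H\leq R^{1/2}$, $T\geq1$ and $H^2T=R$. Split $Y=Y_0+Y_1+Y_2$, where $Y_1,Y_2$ have length $\lceil H^2\rceil$ and $Y_0$ has length $\asymp R^2$. Partition $\R^d$ into cubes $\mathcal C$ of side $H$. By Hoeffding's inequality,
\begin{equation}\label{roots}\sum_{\mathcal C}\P(Y_i\in\mathcal C)^{1/2}\ls1\qquad(i=1,2).\end{equation}
Fix cubes $\mathcal C_1,\mathcal C_2$ with centres $b_1,b_2$, restrict the expectation to $Y_1\in\mathcal C_1$, $Y_2\in\mathcal C_2$, and condition on $Y_0$. Write $b+Y=x+u$, where $x=b+Y_0+b_1+b_2$ and $|u|\ls H$. Put $y=x'/R$. We may suppose that $|y|\leq r_0+O(H/R)$, since otherwise $f(x+u)=0$.

Let $p=\nabla F(y)$, $Q=Q(y)$ and $b_0=x_d-RF(y)$, and let $\ell$ be as in Lemma \ref{bilinear}. Taylor's formula gives
\[x_d+u_d-RF(y+u'/R)=b_0+\ell(u)-\frac{u'\cdot Qu'}{2R}-r(u').\]
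The last two terms are $O(1/T)$. As a function of $u'/H$, the remainder $Kr(u')$ has bounded derivatives of each order, because $KH^3=R^2$. Since $K/T\geq R^{1/2}$ and $\psi$ decays rapidly, we may insert a factor $\chi_1(T(b_0+\ell(u)))$ with negligible error. Here $\chi_1$ is a smooth compactly supported function, equal to $1$ on a large fixed interval. The result vanishes unless $|b_0|\ls H$.

Now write $\psi$ as the inverse Fourier transform of $\hat\psi(\tau)$, and put $\theta=\tau\Theta$. For fixed $\tau$, consider
\[\chi((x+u)/R)\,e(-\tau Kr(u'))\,\chi_1(\sigma)\mathrm{e}^{\pi\sigma^2}.\]
After multiplication by a cut-off in $u/H$, this is a compactly supported function of $(u/H,\sigma)\in\R^{d+1}$ with bounded derivatives of each order. It is therefore an integral of characters against a measure of bounded total variation. When we put $\sigma=T(b_0+\ell(u))$, each character becomes a function of $Y_1$ times a function of $Y_2$, both of modulus $1$. The same is true of $e(\tau K(b_0+\ell(u))-\theta u'\cdot Qu'/2)$, apart from the factor $e(-\theta Y_1'\cdot QY_2')$. By Lemma \ref{bilinear}, the conditional expectation is at most a constant times
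\begin{equation}\label{local}\P(Y_1\in\mathcal C_1)^{1/2}\P(Y_2\in\mathcal C_2)^{1/2}(H^{d+1}T)^{-1/2}\,\mathbf 1_{\{|b_0|\ls H\}}\avg_{\tilde\La,\La}\int_{1/2\leq|\tau|\leq2}\mathcal N^{1/2}\,d\tau.\end{equation}

Fix $\tilde\La$ and $\La$, and let $\mathcal L$ be the lattice of vectors $(v,w)$ with
\[v=(\Theta^{1/2}h',\Theta^{-1/2}m_d),\quad w=(\Theta^{-1/2}m',-\Theta^{1/2}h_d),\qquad h\in\tilde\La^*,\ m\in\La.\]
In the notation of Lemma \ref{average}, the lattice $\mathcal L_T(y,\tau)$ consists of the vectors
\[\big(h'/H,\ m_d/T,\ H(m'+\theta Qh'+m_dp),\ -T\ell(h)\big).\]
So $\mathcal N\ls\alpha(\mathcal L_T(y,\tau))$, by (\ref{mink}).

We claim that $\alpha(\mathcal L_1(y,\tau))\ls\Theta^{7-d}$ when $|\tau|\asymp1$. This lattice consists of the vectors
\[\big(\Theta h',\ m_d,\ \Theta^{-1}(m'+m_dp)+\tau Qh',\ -\ell(h)\big).\]
Multiply the $d-7$ coordinates $\Theta h_7,\ldots,\Theta h_s$ by $1/\Theta$. This increases covolumes by a factor of at most $\Theta^{7-d}$, so it suffices to show that the new lattice has no non-zero vector of length less than a small constant $c$. For such a vector, $|m_d|\leq c$ and $|m'+m_dp|\ls c+\Theta|h'|\ls c$, whence $m=0$. Then $|Qh'|$ and $|h_7|,\ldots,|h_s|$ are $O(c)$, so $|h'|\ls c$ by (\ref{monotone}). Finally $|h_d|\ls c$, whence $h=0$. This proves the claim.

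Covering the relevant $(y,\tau)$ by cubes of side $\Theta\leq c$ and applying Lemma \ref{average}, we obtain
\[\int_{|y|\leq3r_0/2}\int_{1/2\leq|\tau|\leq2}\alpha(\mathcal L_T(y,\tau))^{1/2}\,d\tau\,dy\ls T^{d/2-3}\Theta^{(7-d)/2}.\]
It remains to average (\ref{local}) over $Y_0$. Divide the range of $y$ into cubes of side $H/R=\Theta/T^2$. On each cube, $\alpha(\mathcal L_T(y,\tau))$ varies by a bounded factor. By (\ref{conc}), the event that $y$ lies in a given cube and $|b_0|\ls H$ has probability $O((H/R)^d)$, which is $O(H/R)$ times the volume of the cube. Summing over $\mathcal C_1,\mathcal C_2$ by (\ref{roots}), we conclude that
\[|\E f(b+Y)|\ls(H^{d+1}T)^{-1/2}\,\frac HR\,T^{d/2-3}\Theta^{(7-d)/2}=\frac1{RH^3}=\frac K{R^3}.\qedhere\]
\end{proof}

\begin{theorem}\label{thmsmooth}Let $g\in C^\infty(\R^d)$ and $z\in\R$. Suppose that $\{g=z\}$ is compact, that $\nabla g\neq0$ on it, and that it has at least six non-zero principal curvatures at each point. If $\E|X|^4<\infty$, then
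\[|\P(g(W)\leq z)-\Psi_{n,1}(z)|\leq Cn^{-1},\]
where $C$ depends only on $g$, $z$ and the law of $X$. If $g$ is also even, then
\[|\P(g(W)\leq z)-\P(g(Z)\leq z)|\leq Cn^{-1}.\]
\end{theorem}

\begin{proof}Let $D=\{g\leq z\}$. Choose finitely many smooth functions $\chi_j\geq0$ with small supports, whose sum equals $1$ near $\{g=z\}$. We can arrange that, after a rigid motion depending on $j$, the function $\chi_j$ is supported in $\{|x|\leq r_0\}$ and $D$ agrees there with $\{x_d\geq F_j(x')\}$, where $F_j$ satisfies (\ref{dominant}). Rotations take walks to walks. The function $f_0=(1-\sum_j\chi_j)\mathbf 1_D$ is smooth and has bounded derivatives.

Take $K_1=cR$ and $K_0\in[R^{-1/2},2R^{-1/2})$ in Lemma \ref{smoothing}. The indicator of $RD$ lies between the functions
\[f^\pm(x)=f_0(x/R)+\sum_j\chi_j(x/R)\,h^\pm\big(K_1(x_d-RF_j(x'/R))\big),\]
where each term is written in its own coordinates. Integration in $x_d$ gives
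\[\int f^\pm(Rw)\varphi_{n,2}(w)\,dw=\Psi_{n,2}(z)+O\big((K_1R)^{-1}\big)=\Psi_{n,1}(z)+O(R^{-2}).\]
Decompose each $h^\pm$ by (\ref{dyadic}). Lemma \ref{low}, with $k=2$, applies to the sum of $f_0(x/R)$ and the terms containing $h_0$. The terms containing $\psi_K$ have negligible integrals against $\varphi_{n,2}$. This follows by repeated integration by parts in $x_d$, since $\hat\psi_K$ vanishes near $0$ and $KR\geq R^{1/2}$. By Lemmas \ref{walk} and \ref{piece}, the expectations of these terms at $S$ add up to
\[O\bigg(R^{-9/4}\log R+\sum_{K\leq K_1}KR^{-3}\bigg)=O(R^{-2}).\]
Thus $\E f^\pm(S)=\Psi_{n,1}(z)+O(n^{-1})$. For even $g$ we have $\Psi_{n,1}(z)=\P(g(Z)\leq z)$, and the proof is complete.
\end{proof}

\section{Application to block design statistics and lattice points}

\subsection{Statistics for complete block designs}

Let $\pi_1,\ldots,\pi_n$ be independent uniform rankings of $r$ treatments, and put
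\[W_j=\sqrt{\frac{12}{nr(r+1)}}\sum_{i=1}^n\Big(\pi_i(j)-\frac{r+1}2\Big).\]
Friedman's statistic is $\sum_jW_j^2$. The vector $W$ lies in the hyperplane $\sum_jw_j=0$, on which its covariance is the identity \cite{gr}. Our theorems therefore apply with $d=r-1$, and they cover statistics that give more weight to a single exceptional treatment.

Consider first $\sum_j\phi(W_j)$, where $\phi$ is smooth and even with $\phi''>0$, for example $\phi=\cosh$. For $z>r\phi(0)$, the level set is compact and has $r-2$ non-zero principal curvatures. By Theorem \ref{thmsmooth}, if $r\geq8$, the test that uses a fixed critical value from the Gaussian limit has size error $O(n^{-1})$. The same holds when $W_j=(U_j-np_j)/\sqrt{np_j}$ are the standardised counts of a multinomial sample with $r\geq8$ cells of fixed positive probabilities.

Consider next $\sum_jW_j^k$, for an integer $k\geq2$. The critical points of this form on the complexified hyperplane satisfy $w_1^{k-1}=\cdots=w_r^{k-1}$. They lie on finitely many lines, so $\rho\geq r-2$. If $r>k(k-1)2^k+2$, Theorem \ref{thmpoly} gives an expansion for the rank statistic with Kolmogorov error $O(n^{-k/2})$. The argument of Remark \ref{sharp} shows that this is the exact order.

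\subsection{Lattice points}

For a compact set $D\subset\R^d$, write $\mathcal E_D(R)=\#(\Z^d\cap RD)-R^d\operatorname{vol}D$.

\begin{theorem}\label{thmlattice}The following hold as $R\to\infty$.
\begin{enumerate}
\item Let $D$ be a compact domain with $C^\infty$ boundary that has at least six non-zero principal curvatures at each point. Then $\mathcal E_D(R)=O(R^{d-2})$. In particular, this holds for every smooth convex body with positive Gaussian curvature in dimension $d\geq7$.
\item Let $D=\{g\leq1\}$, where $g$ is a positive definite real form of degree $k$ with $\rho(g)>k(k-1)2^k$. Then $\mathcal E_D(R)=O(R^{d-k})$. If $g$ is not a multiple of a form with integer coefficients, then $\mathcal E_D(R)=o(R^{d-k})$.
\end{enumerate}
\end{theorem}

\begin{proof}Let $Y$ be the walk of length $2\lceil R^2\rceil$ with all $V_l=\frac12\mathrm{Id}$. It takes values in $\Z^d$, and its coordinates are independent centred binomial variables. Expressing binomial coefficients through the gamma function, write $\P(Y=x)=R^{-d}/\varpi(x/R)$. By Stirling's formula and its derivatives, $\varpi$ has derivatives of each order $O(1)$ on any fixed ball. For $f$ supported in a ball of radius $O(R)$ about the origin,
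\begin{equation}\label{transfer}\sum_{x\in\Z^d}f(x)=R^d\,\E[\varpi(Y/R)f(Y)].\end{equation}
If also $\|\partial^\beta f\|_\infty\ls R^{-|\beta|/4}$ for all $\beta$, Poisson summation shows that this sum differs negligibly from $\int f$. This observation takes the place of Lemma \ref{low}.

For part 1, use the functions $f^\pm$ from the proof of Theorem \ref{thmsmooth}. Their integrals are $R^d\operatorname{vol}D+O(R^{d-2})$, and the terms containing $\psi_K$ have negligible integrals. We bound the lattice sums of these terms by (\ref{transfer}) and Lemma \ref{piece}, absorbing $\varpi$ into $\chi$. They add up to $O(R^{d-2})$, and the remaining terms are handled by Poisson summation.

For part 2, let $\chi\geq0$ be smooth, compactly supported and equal to $1$ on $D$. The indicator of $RD$ lies between the functions $\chi(x/R)h^\pm(K_1(1-g(x/R)))$, with $K_0$ and $K_1=R^k/\ep$ as in the proof of Theorem \ref{thmpoly}. The functions $\chi\varpi$ and $\chi/\varphi_{\mathrm{Id}/2}$ are integrals of characters against measures of bounded total variation, and a character changes only the linear part of a polynomial phase. Hence
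\[|\E(\chi\varpi)(Y/R)e(\theta g(Y))|\ls\Phi(\theta),\qquad\bigg|\int\chi\,e(tg)\,dw\bigg|\ls(1+|t|)^{-2k-\kappa}.\]
The argument leading to (\ref{almost}), with (\ref{transfer}) and Poisson summation, now gives
\[R^{-d}|\mathcal E_D(R)|\ls\ep^\kappa R^{-k}+o(R^{-k})+\int_\ep^{2/\ep}\Phi(\theta)\frac{d\theta}\theta.\]
Taking $\ep=1$ and using (\ref{ph2}) proves the first assertion. If $g$ is not a multiple of an integer form, then $M$ is non-lattice on the standard basis of $\R^d$. By Lemma \ref{nonlattice}, $\Phi\to0$ uniformly on $[\ep,2/\ep]$, and so the integral is $o(R^{-k})$ by (\ref{ph2}). Letting $\ep\to0$ completes the proof.
\end{proof}

\begin{remark}In the irrational case of part 2, the number of $x\in\Z^d$ with $t<g(x)\leq t+\delta$ is asymptotic to $(d/k)\delta\,t^{d/k-1}\operatorname{vol}D$ as $t\to\infty$, for each fixed $\delta>0$. The gaps between successive values of $g$ on $\Z^d$ therefore tend to zero. For $k=2$, this is the theorem of \cite{bg99} on the Davenport--Lewis problem.
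\end{remark}

\begin{remark}Let $X$ be uniform on $\{-1,1\}^d$ and let $n=2m$. Then $\P(|W|^2=2)\asymp r_d(m)n^{-d/2}$, where $r_d(m)$ counts the representations of $m$ as a sum of $d$ squares. For $d\geq5$ we have $r_d(m)\gtrsim m^{d/2-1}$. Considering $g=\pm|w|^2$ and $z=\pm2$, we see that the order $n^{-1}$ in Theorem \ref{thmsmooth} is best possible. So is the order in part 1 of Theorem \ref{thmlattice}. For $d=4$, the ratio $r_4(m)/m$ is unbounded, so both statements fail if six curvatures are replaced by three. Our proof does not cover four or five curvatures, and in particular it leaves open the lattice point conjecture in dimensions $5$ and $6$.
\end{remark}

\begin{conjecture}Theorem \ref{thmsmooth} holds with four non-zero principal curvatures in place of six.
\end{conjecture}

\begin{thebibliography}{99}
\bibitem{bg97} Bentkus, V. and G\"otze, F. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields} $\mathbf{109}$ (1997), pp. 367--416.
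\bibitem{bg99} Bentkus, V. and G\"otze, F. Lattice point problems and distribution of values of quadratic forms. \emph{Ann. of Math.} $\mathbf{150}$ (1999), pp. 977--1027.
\bibitem{bg01} Bentkus, V. and G\"otze, F. Lattice points in multidimensional bodies. \emph{Forum Math.} $\mathbf{13}$ (2001), pp. 149--225.
\bibitem{bgz} Bentkus, V., G\"otze, F. and Zitikis, R. Asymptotic expansions in the integral and local limit theorems in Banach spaces with applications to $\omega$-statistics. \emph{J. Theoret. Probab.} $\mathbf{6}$ (1993), pp. 727--780.
\bibitem{bergstrom} Bergstr\"om, H. On asymptotic expansions of probability functions. \emph{Skand. Aktuarietidskr.} $\mathbf{34}$ (1951), pp. 1--34.
\bibitem{birch} Birch, B. J. Forms in many variables. \emph{Proc. Roy. Soc. London Ser. A} $\mathbf{265}$ (1962), pp. 245--263.
\bibitem{bghm} Buterus, P., G\"otze, F., Hille, T. and Margulis, G. Distribution of values of quadratic forms at integral points. \emph{Invent. Math.} $\mathbf{227}$ (2022), pp. 857--961.
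\bibitem{dk} Demailly, J.-P. and Koll\'ar, J. Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds. \emph{Ann. Sci. \'Ecole Norm. Sup.} $\mathbf{34}$ (2001), pp. 525--556.
\bibitem{emm} Eskin, A., Margulis, G. and Mozes, S. Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. \emph{Ann. of Math.} $\mathbf{147}$ (1998), pp. 93--141.
\bibitem{esseen} Esseen, C.-G. Fourier analysis of distribution functions. \emph{Acta Math.} $\mathbf{77}$ (1945), pp. 1--125.
\bibitem{gr} Gaunt, R. E. and Reinert, G. The rate of convergence of some asymptotically chi-square distributed statistics by Stein's method. arXiv:1603.01889, 2016.
\bibitem{gotze79} G\"otze, F. Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} $\mathbf{50}$ (1979), pp. 333--355.
\bibitem{gotze89} G\"otze, F. Edgeworth expansions in functional limit theorems. \emph{Ann. Probab.} $\mathbf{17}$ (1989), pp. 1602--1634.
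\bibitem{gotze04} G\"otze, F. Lattice point problems and values of quadratic forms. \emph{Invent. Math.} $\mathbf{157}$ (2004), pp. 195--226.
\bibitem{gz} G\"otze, F. and Zaitsev, A. Yu. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} $\mathbf{42}$ (2014), pp. 354--397.
\bibitem{guo} Guo, J. On lattice points in large convex bodies. \emph{Acta Arith.} $\mathbf{151}$ (2012), pp. 83--108.
\bibitem{hlawka} Hlawka, E. \"Uber Integrale auf konvexen K\"orpern I. \emph{Monatsh. Math.} $\mathbf{54}$ (1950), pp. 1--36.
\bibitem{im} Iwaniec, H. and Mozzochi, C. J. On the divisor and circle problems. \emph{J. Number Theory} $\mathbf{29}$ (1988), pp. 60--93.
\bibitem{lovett} Lovett, S. The analytic rank of tensors and its applications. \emph{Discrete Anal.} (2019), Paper No. 7.
\bibitem{matthes} Matthes, T. K. The multivariate central limit theorem for regular convex sets. \emph{Ann. Probab.} $\mathbf{3}$ (1975), pp. 503--515.
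\bibitem{muller} M\"uller, W. Lattice points in large convex bodies. \emph{Monatsh. Math.} $\mathbf{128}$ (1999), pp. 315--330.
\bibitem{myerson} Rydin Myerson, S. L. Quadratic forms and systems of forms in many variables. \emph{Invent. Math.} $\mathbf{213}$ (2018), pp. 205--235.
\bibitem{saito} Saito, M. On real log canonical thresholds. arXiv:0707.2308, 2007.
\end{thebibliography}

\end{document}
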